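# Learning Before Consensus: An Exact Law for Disagreement in Personalized Decentralized Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized decentralized learning, workers train a common representation by gossip while each keeps a private head. Existing analyses, including that of DePRL, treat agreeing on the representation as part of learning it. We show that these are different processes on very different time scales. Suppose that $N$ independently drawn workers share a nondegenerate, possibly non-linear representation which centralized gradient flow would find. Then every DePRL worker reaches excess loss $\epsilon$ in $O(\log^2N\log(1/\epsilon))$ rounds, on any connected graph with weights bounded below. The consensus error does not follow the loss. Although the workers start from the same point, on a transitive network they disagree, to leading order, exactly as if they had run plain gossip from independent random values. We identify these values, and their variance $V$ does not depend on the learning rate. On a ring, the consensus error at round $k$ is $(V+o(1))\sqrt{3/(8\pi k)}$, from polylogarithmic time for as long as $k=o(N^2)$. We prove that $V>0$ generically for diverse workers and representations of dimension at least two, and we compute $V$ for linear representations.

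## 1 Introduction

Decentralized learning replaces the parameter server by exchanges between neighbors. When the workers' data differ, a single model serves them poorly, and Collins et al. (2021) proposed sharing only a representation $\phi$ under personal heads $\theta_i$. Xiong et al. (2024) brought this idea to networks with DePRL, in which each worker fits its head, takes a gradient step on its copy of $\phi$, and averages that copy with its neighbors' copies.

Their convergence criterion adds the consensus error to the gradient norms, and their rate applies only after more than $N^3$ rounds. Their experiments point to something faster. A ring of 128 workers with weights $1/3$ has a relaxation time of about 1,245 rounds, while their learning rates fall below 2% of the initial values within 100 rounds. Yet on their most heterogeneous CIFAR-100 split, the ring reaches 60.72% accuracy, against 62.40% for the complete graph. This suggests a question:

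*Must the workers agree on the shared representation in order to learn it? If not, how much disagreement does learning leave behind?*

We answer both parts. The heads can absorb any change of basis of the features, so the loss never pulls the workers toward a common basis. Each region of the network learns the correct features, in a basis that depends on its own data, and only gossip removes the differences. Our contributions are as follows.

- **Disagreement Law.** We expand the workers' disagreement as gossip applied to independent vectors $\chi_1,\dots,\chi_N$ (Theorem 2). This gives the consensus error with its exact constant on transitive networks, and a lower bound on all networks. Standard bounds scale with the squared learning rate. In our regime, the true leading term does not depend on it.
- **Convergence Rate.** Meanwhile, all workers learn the representation at a linear rate that is free of the spectral gap (Theorem 1). On a ring, a factor $\log^2N$ replaces the polynomial in $N$ that consensus-based analyses pay.
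- **Origin of the Effect.** The constant $V=\mathbb E\|\chi_j\|^2$ vanishes for strongly convex problems and for least squares. We show that it is generically positive for shared representations (Theorem 3), and give linear and non-linear examples.

Appendix A discusses earlier work.

## 2 System Model and Problem Formulation

**Notation.** There are $N$ workers, $\phi\in\mathbb R^D$, and $J=\mathbf 1\mathbf 1^\top/N$. Parameters carry the Euclidean norm. Linear maps carry the operator norm unless stated otherwise.

**Consensus-based Decentralized Learning.** Workers average with a matrix $P$. We call $P$ *transitive* if the permutations of the workers that preserve $P$ act transitively. Rings and tori with uniform weights are examples.

**Personalization via Common Representation.** Worker $i$ has a loss $F_i(\phi,\theta)$, determined by its task and its local data. Put
$$f_i(\phi)=\min_\theta F_i(\phi,\theta),\qquad f(\phi)=\mathbb E f_i(\phi),$$
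where the expectation is over the draw of a worker. Thus $f(\phi)$ is the expected loss of a new worker who receives $\phi$ and fits a head.

## 3 DePRL Algorithm

All workers start from the same $\phi(0)$. In round $k$, worker $i$ takes $\tau$ gradient steps of size $\alpha$ on its head, then one gradient step of size $\beta$ on its representation, and then gossips once.

We use full local gradients. As in the analysis of Collins et al. (2021), we first let each head be solved exactly. The algorithm is then
$$\phi_i(k+1)=\sum_jP_{ij}\big[\phi_j(k)-\beta\nabla f_j(\phi_j(k))\big].\tag{1}$$
Proposition 1 shows that logarithmically many head steps suffice.

## 4 Convergence Analysis

### 4.1 Measures of Disagreement

With $\bar\phi(k)=\frac1N\sum_i\phi_i(k)$, define
$$\mathcal C(k)=\frac1N\sum_i\|\phi_i(k)-\bar\phi(k)\|^2,\qquad \rho(k)=\frac1N\operatorname{tr}(P^{2k}-J).$$
The first is the consensus term in the criterion $M(k)$ of Xiong et al. (2024). The second is the expected consensus error of plain gossip started from independent centered values of variance one.

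### 4.2 Assumptions

**Assumption 1 (Consensus Matrix).** $P$ is symmetric and stochastic, and its graph is connected. Its diagonal entries and all its nonzero entries are at least $p>0$.

**Assumption 2 (Random Workers).** $F_1,\dots,F_N$ are independent and identically distributed random functions.

**Assumption 3 (Local Smoothness).** On a fixed open set $\mathcal U$, almost surely, $f_i$ is $C^3$. There, $f_i$ and its first three derivatives are bounded in Frobenius norm by a constant $L\ge1$.

**Assumption 4 (Centralized Convergence).** The flow $\dot\psi=-\nabla f(\psi)$ with $\psi(0)=\phi(0)$ stays in $\mathcal U$ and converges to a point $\phi^*\in\mathcal U$.

**Assumption 5 (Shared Representation).** There is a linear subspace $S$ such that, almost surely, all points of $\phi^*+S$ in a fixed ball around $\phi^*$ minimize $f_i$. Moreover, $\nabla^2f(\phi^*)\succeq\mu I$ on $S^\perp$, for some $0<\mu\le1$.

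Assumption 2 permits very different tasks. It says that a worker's task is unrelated to its position in the graph. In Assumption 5, $S$ describes the symmetry. If the representation ends in a linear layer $B$, the heads absorb $B\mapsto BA$, and the matrices $B^*A$ form a linear space. Only the population needs to identify the representation, and no convexity is assumed.

Let $\Pi$ be the orthogonal projection onto $S$, and put $e(\phi)=(I-\Pi)(\phi-\phi^*)$. Constants $c,C$ depend only on the law of $F_i$ and on $\phi(0)$. They never depend on $N$, $P$, $\beta$ or $k$. A subscript marks an additional dependence.

### 4.3 Convergence Analysis for DePRL

**Theorem 1 (Learning).** *Under Assumptions 1–5, let $N\ge C$ and $\beta\le cp/\log^2N$. With probability at least $1-N^{-10}$, for all $i$ and $k$,*
$$\|e(\phi_i(k))\|^2+\big[f_i(\phi_i(k))-f_i(\phi^*)\big]+\big[f(\phi_i(k))-f(\phi^*)\big]\le Ce^{-\mu\beta k}.$$

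So $O(p^{-1}\log^2N\log(1/\epsilon))$ rounds make every worker's representation $\epsilon$-optimal, both for that worker and for new workers.

To describe the disagreement, let $G(t,s)$ be the linearized flow, defined by $\partial_tG=-\nabla^2f(\psi(t))G$ and $G(s,s)=I$. Put $G_\infty(s)=\lim_{t\to\infty}\Pi G(t,s)$ and
$$\chi_j=-\int_0^\infty G_\infty(s)\,(\nabla f_j-\nabla f)(\psi(s))\,ds,\qquad V=\mathbb E\|\chi_j\|^2.\tag{2}$$
Appendix B shows that the limit and the integral exist. The $\chi_j\in S$ are independent, bounded and centered. The vector $\chi_j$ is the first-order shift of the centralized limit when worker $j$'s loss receives extra weight.

**Theorem 2 (Disagreement).** *Under Assumptions 1–5, for each $\eta>0$ there is $c_\eta>0$ with the following property. Let $N\ge1/c_\eta$ and $\beta\le c_\eta p/\log^2N$. Then there are an event $\mathcal E$ of probability at least $1-N^{-10}$ and nonrandom vectors $b_j\in S$ such that, for all $k$,*
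$$\mathbb E\Big[\frac1N\sum_i\Big\|\phi_i(k)-\bar\phi(k)-\sum_j(P^k-J)_{ij}(\chi_j+b_j)\Big\|^2\,\Big|\,\mathcal E\Big]^{1/2}\le\eta\sqrt{\rho(k)}+Ce^{-c_\eta\beta k}.\tag{3}$$
*If $P$ is transitive, every $b_j$ is zero. On every network,*
$$\mathbb E[\mathcal C(k)\mid\mathcal E]^{1/2}\ge(\sqrt V-2\eta)\sqrt{\rho(k)}-Ce^{-c_\eta\beta k}.\tag{4}$$

**Corollary 1.** *Consider any sequence of transitive networks, learning rates and rounds with*
$$\beta p^{-1}\log^2N\to0,\qquad \beta k/\log N\to\infty,\qquad N\rho(k)\to\infty.$$
*Then $\mathcal C(k)/\rho(k)\to V$ in probability. On the ring with weights $1/3$, the third condition follows from the first two and $k=o(N^2)$, and in that case*
$$\sqrt k\,\mathcal C(k)\to V\sqrt{3/(8\pi)}\quad\text{in probability.}$$

For example, take the ring, $\beta=\log^{-3}N$ and $\log^5N\le k=o(N^2)$. With high probability, all excess losses are at most $C\exp(-\mu k/\log^3N)$. Yet if $V>0$, the criterion $M(k)\ge\mathcal C(k)$ is at least of order $k^{-1/2}$, however many workers take part. This does not conflict with the speedup stated by Xiong et al. (2024), which concerns much later rounds.

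If $S=\{0\}$, then $V=0$. The same is true when the $f_i$ are quadratic, since then $G_\infty=\Pi$ and $\Pi\nabla f_j=0$. Shared representations behave differently.

**Theorem 3 (Positivity).** *Under Assumptions 2–5, let $\phi=(B,W)$, where $B\in\mathbb R^{m\times z}$ has rank $z$ on $\mathcal U$ and $m>z\ge2$. Suppose that $f_i(BA,W)=f_i(B,W)$ for all invertible $A$, and that $S=\{(B^*A,0):A\in\mathbb R^{z\times z}\}$. If $\mathbb E[\nabla f_i\nabla f_i^\top]$ has rank $D-z^2$ at $\phi(0)$, then $V>0$ for an open dense set of initializations in a neighborhood of $\phi(0)$.*

Here $W$ collects all earlier layers. The rank condition expresses diversity: $D-z^2$ is the largest rank the symmetry allows.

**Proposition 1 (Finitely Many Head Steps).** *Suppose also that the following hold uniformly over workers and over $\phi\in\mathcal U$:*

- *$F_i(\phi,\cdot)$ is strongly convex and $(1/\alpha)$-smooth;*
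- *its minimizers and the initial heads are bounded;*
- *$\nabla_\phi F_i$ is Lipschitz in $\theta$ on bounded sets.*

*Let $0<\epsilon<1$ and $\tau\ge C\log(2K/\epsilon)$, where $C$ may depend on these bounds. Then, on the events of Theorems 1 and 2, the DePRL iterates stay within $\epsilon$ of (1) for all $k\le K$.*

In particular, the disagreement does not come from random initial heads.

### 4.4 Intuitions and Proof Sketch

1. ***Local averaging.*** Unrolling (1) writes $\phi_i$ as an average over random walks started at $i$. In about $1/\beta$ steps, a walk meets enough workers for their losses to resemble $f$. Every worker therefore follows $\psi$ and then contracts onto $\phi^*+S$. No global consensus is used.
2. ***Lasting influence.*** Replacing one worker perturbs the network. Gossip spreads the perturbation but preserves its sum over workers. The gradient steps stop changing the $S$-component of that sum once the loss is small. Its limit is close to $\chi_l-\chi_l'$.
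3. ***Slow modes.*** A slow eigenvector of $P$ varies little over the region that the perturbation reaches during learning, so it sees only this sum. The Efron–Stein inequality then shows that each slow mode is nearly linear in the $\chi_j$.

## 5 Examples

In both examples, the true heads $\theta_i^*$ are uniform on the sphere of radius $\sqrt z$ in $\mathbb R^z$. Proofs are in Appendix F.

**Linear Representations.** Take $F_i(B,\theta)=\frac12\|B\theta-B^*\theta_i^*\|^2$, the population loss of Collins et al. (2021), where $B^*$ has orthonormal columns. Let $B(0)$ have orthonormal columns, and suppose that the singular values $a_1(0),\dots,a_z(0)$ of $B^{*\top}B(0)$ are positive. A uniformly random start satisfies this almost surely.

**Proposition 2.** *Assumptions 3–5 hold. With $\dot a_r=a_r(1-a_r^2)$,*
$$V=\frac z{z+2}\sum_{r\ne s}\left(\int_0^\infty\frac{(a_s-a_r)(1+a_ra_s)}{a_r+a_s}\,dt\right)^2\ \ge\ \frac z{z+2}\sum_{r\ne s}\left(\frac{a_s(0)-a_r(0)}{a_s(0)+a_r(0)}\right)^2.$$

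So $V=0$ for $z=1$, while $V>0$ almost surely from a random start when $z\ge2$ and $B$ has more than $z$ rows.

**Non-linear Representations.** Take the predictor $x\mapsto\theta^\top B^\top\tanh(Wx)$, with $m>z\ge2$ hidden units and squared loss. Call $(B,W)$ *regular* if $B$ has rank $z$ and no zero row, and the rows of $W$ are nonzero and distinct up to sign. Labels come from a regular teacher $(B^*,W^*)$ with head $\theta_i^*$.

Worker $i$'s inputs have a continuous density with values in $[1/2,2]$, relative to the uniform law on the unit ball. This density is drawn independently of $\theta_i^*$, from a law with full support among such densities in the supremum norm.

**Proposition 3.** *Assumptions 3–5 hold for all initializations in a neighborhood of the teacher, and $V>0$ on an open dense subset of that neighborhood.*

## 6 Conclusions

DePRL learns a shared representation after polylogarithmically many rounds, while its workers can keep disagreeing about the basis until the network mixes. A criterion that includes the consensus error can therefore greatly understate its progress.

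Our results assume full local gradients, an exactly shared representation and a flat set of solutions. The constants can be exponential in the time the centralized flow needs to approach $\phi^*$. Label noise, a fixed number of head steps and curved solution sets remain open.

## Appendix A: Related Work

**Decentralized Representation Learning.** Xiong et al. (2024) treat non-linear representations. Moothedath and Vaswani (2022) and arXiv:2512.23161 recover linear representations from finite samples, with explicit constants, using inner agreement rounds. These analyses bound the disagreement across the whole network, and so pay for its mixing time.

**Beyond the Spectral Gap.** The linear rates of Koloskova et al. (2020) under interpolation depend on the spectral gap. Vogels et al. (2023) remove this dependence for convex objectives. The idea that agreement among nearby workers suffices is theirs, and Theorem 1 establishes it for non-convex losses with non-isolated minima. Takezawa et al. (2026) use all eigenvalues of $P$, but their transient time on the ring remains polynomial in $N$. Berthier et al. (2020) study plain gossip from independent values, which is the source of $\rho(k)$. Li et al. (2026) study fluctuations sustained by gradient noise, whereas ours remain after the gradients have vanished.

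**Symmetry.** The closest precedent for Theorem 2 is Bamler and Mandt (2018). They explain why symmetry directions relax slowly in chains of coupled embedding models started at random. We show that learning excites these directions even from exact agreement, and we find the amplitude. The limit map of a gradient flow is the tool of Katzenberger (1991) and Li et al. (2022a). Li et al. (2022b) use Lie brackets to detect path dependence in training. The rotation in Proposition 2 is a geometric phase of the kind described by Wilczek and Zee (1984).

## Appendix B: Proof of Theorem 1

Fix $r\le\mu/(8L)$ small enough for two things to hold. First, the ball of radius $r$ around any point of $\{\psi(t)\}\cup\{\phi^*\}$ lies in $\mathcal U$. Second, Assumption 5 applies in the open ball $\mathcal B$ of radius $r$ around $\phi^*$. Write $H_j=\nabla^2f_j(\phi^*)$ and $H=\mathbb EH_j$.

For $\phi\in\mathcal B$ and $e=e(\phi)$, the point $\phi-e$ lies in $\mathcal B\cap(\phi^*+S)$. At that point $\nabla f_j$ vanishes, and $\nabla^2f_j$ is positive semidefinite and annihilates $S$. Hence, for $\beta L\le1$,
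$$\|\nabla f_j(\phi)\|\le L\|e\|,\qquad\|\nabla f_j(\phi)-H_je\|\le Lr\|e\|,\tag{5}$$
$$\|I-\beta\nabla^2f_j(\phi)\|\le1+\beta L\|e\|,\qquad\|\Pi\nabla^2f_j(\phi)\|\le L\|e\|.\tag{6}$$

Put $r_1=\mu r/(10L)$. Fix $T_0\ge1$ such that $\|\psi(t)-\phi^*\|\le r_1/2$ for $t\ge T_0$. By (5), $\frac d{dt}\|e(\psi)\|^2\le-\mu\|e(\psi)\|^2$ inside $\mathcal B$. So $\nabla f_j(\psi(t))$, $\Pi\nabla^2f(\psi(t))$ and the negative part of $\nabla^2f(\psi(t))$ all have norm at most $Ce^{-\mu t/2}$. Grönwall's inequality, followed by integration of $\partial_t\Pi G$, gives
$$\|G(t,s)\|\le C,\qquad\|G_\infty(s)-\Pi G(t,s)\|\le Ce^{-\mu t/2}\qquad(t\ge s).\tag{7}$$
Thus (2) is well defined, and $\|\chi_j\|\le C$.

The next estimate is standard. We prove it with the sorting argument of Nedić et al. (2009).

**Lemma 1.** *For all $u\ge0$, $\max_{i,j}P^u_{ij}\le2/N+6/\sqrt{p(u+1)}$.*

*Proof.* Let $x$ be a probability vector, labeled so that $x_1\ge\dots\ge x_N$, and put $w=\|x\|^2$. Then
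$$w-\|Px\|^2=\sum_{j<l}(P^2)_{jl}(x_j-x_l)^2\ge\sum_m(x_m-x_{m+1})^2\sum_{j\le m<l}(P^2)_{jl}.$$
The inner sum equals $\sum_ia_i(1-a_i)$, where $a_i=\sum_{j\le m}P_{ij}$. An endpoint $i$ of an edge crossing the cut has $a_i\in[p,1-p]$, so the inner sum is at least $p/2$.

Suppose $w\ge2/N$, and take $m=\lceil2/w\rceil\le N$. Since $x_1\ge w$ and $x_m\le w/2$, Cauchy–Schwarz gives $w-\|Px\|^2\ge pw^3/16$. Thus $w^{-2}$ grows by at least $p/8$ per step while $w\ge2/N$. Each row of $P^u$ therefore has squared norm at most $\max\{2/N,\sqrt{8/(pu)}\}$.

For $u\ge2$, apply Cauchy–Schwarz to $P^u=P^{\lfloor u/2\rfloor}P^{\lceil u/2\rceil}$, using $\lfloor u/2\rfloor\ge(u+1)/4$. For $u\le1$ the claim is trivial. ∎

Let $X_0=i,X_1,\dots$ be the Markov chain with matrix $P$, and let $\mathsf E_i$ average over this chain only. Put $\nu_n=2/N+12/\sqrt{pn}$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent centered vectors of Euclidean norm at most $2L$, and let $\Lambda_i(\xi)=\mathsf E_i\|\frac1n\sum_{u=1}^n\xi_{X_u}\|$. With probability at least $1-\delta$,*
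$$\Lambda_i(\xi)\le2L\sqrt{2\nu_n}\,\big(1+\sqrt{\log(1/\delta)}\big).$$

*Proof.* Let $\ell_j$ be the fraction of the times $1,\dots,n$ spent at $j$. Lemma 1 gives $\mathsf E_i\ell_j\le\nu_n$ and
$$\mathsf E_i\sum_j\ell_j^2=n^{-2}\sum_{u,u'}\mathsf P_i(X_u=X_{u'})\le2\nu_n.$$
Hence $\mathbb E\Lambda_i\le2L\sqrt{2\nu_n}$. Changing $\xi_j$ changes $\Lambda_i$ by at most $c_j=4L\mathsf E_i\ell_j$, and $\sum_jc_j^2\le16L^2\nu_n$. The bounded differences inequality,
$$\Pr(\Lambda_i-\mathbb E\Lambda_i>x)\le\exp\Big(-2x^2\big/\sum_jc_j^2\Big),$$
finishes the proof (Boucheron et al. 2013, Theorem 6.2). ∎

**The good event.** Let $T\ge T_0$, and let $h_0$ be sufficiently small in terms of $T$. Divide the rounds into blocks of length $n=\lfloor h_0/\beta\rfloor$. Put
$$h=\beta n,\qquad k_0=n\lceil T/h\rceil,\qquad k_1=n\lceil T_0/h\rceil,\qquad\gamma_k=e^{-\mu\beta k/2}.$$
Let $\mathcal E$ be the event that $\Lambda_i(\xi)\le h$ for every $i$ and each of the families
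$$\xi_j=H_j-H,\qquad\xi_j=(\nabla f_j-\nabla f)(\psi(mh)),\qquad\xi_j=(\nabla^2f_j-\nabla^2f)(\psi(mh)),$$
where $0\le m<\lceil T/h\rceil$ and matrices carry the Frobenius norm.

Suppose $N\ge1/c_{T,h_0}$ and $\beta\le c_{T,h_0}\,p/\log^2N$, with $c_{T,h_0}$ small. Then $h\in[h_0/2,h_0]$ and $1/n\le h$, and $\nu_n\log N$ is as small as we wish. Lemma 2 and a union bound give $\Pr(\mathcal E)\ge1-N^{-10}$. Off $\mathcal E$, iterates that leave $\mathcal U$ may be defined arbitrarily.

**Lemma 3.** *On $\mathcal E$, $\|\phi_i(k)-\psi(\beta k)\|\le C_Th$ for all $i$ and all $k\le k_0$.*

*Proof.* Let $d_m$ be the largest such distance at $k=mn$. If $d_m+Lh<r$, all iterates in the next block stay within $d_m+Lh$ of $\psi(mh)$. Unrolling (1) gives
$$\phi_i(k+n)=\mathsf E_i\Big[\phi_{X_n}(k)-\beta\sum_{u=1}^n\nabla f_{X_u}\big(\phi_{X_u}(k+n-u)\big)\Big].$$
Replacing the gradients' arguments by $\psi(mh)$ costs at most $hL(d_m+Lh)$. Replacing $f_{X_u}$ by $f$ then costs at most $h^2$. One Euler step for $\psi$ has error at most $L^2h^2$. So
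$$d_{m+1}\le(1+hL)d_m+3L^2h^2,\qquad d_0=0.$$
This gives $d_m\le C_Th$, and the induction closes for small $h_0$. ∎

**Lemma 4.** *On $\mathcal E$, $\|\phi_i(k)-\phi^*\|\le3r/4$ for $k\ge k_1$, and $\|e(\phi_i(k))\|\le C\gamma_k$ for all $k$. The constant does not depend on $T$ or $h_0$.*

*Proof.* By Lemma 3, all iterates at round $k_1$ lie within $r_1$ of $\phi^*$. Write $e_i(k)=e(\phi_i(k))$ and $E_k=\max_i\|e_i(k)\|$.

Consider a block that starts at a round $k\ge k_1$ with all iterates within $r/2$ of $\phi^*$. During the block they stay within $r/2+Lh\le3r/4$. By (5), each round maps $e_j$ to $(I-\beta H_j)e_j$, up to an error of at most $\beta Lr\|e_j\|$, and then applies $P$. Since $\|I-\beta H_j\|\le1$, we have $E_{k+u}\le2E_k$ for $u\le n$, and
$$\Big\|e_i(k+n)-\mathsf E_i\big[(I-\beta H_{X_1})\cdots(I-\beta H_{X_n})\,e_{X_n}(k)\big]\Big\|\le2hLrE_k.$$
The product differs from $I-\beta\sum_uH_{X_u}$ by at most $h^2L^2$. On $\mathcal E$ we have $\mathsf E_i\|\beta\sum_uH_{X_u}-hH\|\le h^2$. Therefore
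$$E_{k+n}\le(1-h\mu+h^2+h^2L^2+2hLr)E_k\le(1-h\mu/2)E_k.$$

By (5), $\max_i\|\phi_i-\phi^*\|$ grows by at most $2hLE_k$ during the block. Summed over blocks, this is at most $4Lr_1/\mu$. Since $r_1+4Lr_1/\mu\le r/2$, the argument continues through all blocks.

Before round $k_1$, the iterates lie within $L(T_0+1)$ of $\phi(0)$, and $\gamma_k\ge c$. ∎

Take $T=T_0$. For $\phi\in\mathcal B$ we have $f_j(\phi)-f_j(\phi^*)\le\frac L2\|e(\phi)\|^2$, and the same holds for $f$. Before round $k_1$, the excess losses are at most $2L$. Theorem 1 follows from Lemma 4. ∎

## Appendix C: Proof of Theorem 2

We keep the notation above and choose $T$ and $h_0$ at the end. Replace $f_l$ by an independent copy $f_l'$, and mark the resulting quantities with primes. Put $\Delta_i(k)=\phi_i(k)-\phi_i'(k)$ and
$$Q(k)=\beta\sum_{u<k}\gamma_uP^{k-u}.$$
This matrix is symmetric and nonnegative, with row sums at most $C$. Hence $\|Q(k)\|\le C$.

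**Lemma 5 (Influence of One Worker).** *If both samples lie in $\mathcal E$, then $\|\Delta_i(k)\|\le CQ_{il}(k)$ for all $i$ and $k$. Moreover,*
$$\Big\|\Pi\sum_i\Delta_i(k_0)-(\chi_l-\chi_l')\Big\|\le C_Th+Ce^{-\mu T/2}.$$

*Proof.* By Lemmas 3 and 4, the segment from $\phi_j'(k)$ to $\phi_j(k)$ lies in $\mathcal U$, and it lies in $\mathcal B$ when $k\ge k_1$. Let $A_j(k)$ be the average of $\nabla^2f_j$ along this segment. Put $g(k)=(\nabla f_l-\nabla f_l')(\phi_l'(k))$. Subtracting the two recursions gives
$$\Delta_i(k+1)=\sum_jP_{ij}(I-\beta A_j(k))\Delta_j(k)-\beta P_{il}\,g(k).\tag{8}$$
By (5), (6) and Lemma 4,
$$\|I-\beta A_j(k)\|\le1+C\beta\gamma_k,\qquad\|\Pi A_j(k)\|\le C\gamma_k,\qquad\|g(k)\|\le C\gamma_k.\tag{9}$$
For $k<k_1$, these bounds follow from Assumption 3 and $\gamma_k\ge c$. Since $\prod_k(1+C\beta\gamma_k)\le C$, iterating (8) proves the first claim. In particular, $\sum_i\|\Delta_i(k)\|\le C$.

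For the second claim, put $y(k)=\sum_i\Delta_i(k)$. Sum (8) over $i$ and over a block starting at $k=mn<k_0$:
$$y(k+n)=y(k)-\beta\sum_{u=0}^{n-1}\Big[\sum_jA_j(k+u)\Delta_j(k+u)+g(k+u)\Big].$$
We make three replacements, each of which costs at most $C_Th^2$.

1. By Lemma 3, we may replace $A_j$ by $\nabla^2f_j(\psi(mh))$, and $g$ by $(\nabla f_l-\nabla f_l')(\psi(mh))$.
2. By (8), $\sum_j\|\Delta_j(k+u)-\sum_iP^u_{ji}\Delta_i(k)\|\le Ch$. So we may replace $\Delta_j(k+u)$ by $\sum_iP^u_{ji}\Delta_i(k)$.
3. By the symmetry of $P$, the matrix that now multiplies $\Delta_i(k)$ is $h\,\mathsf E_i\big[\frac1n\sum_{u=0}^{n-1}\nabla^2f_{X_u}(\psi(mh))\big]$. On $\mathcal E$, it is within $h(h+2L/n)$ of $h\nabla^2f(\psi(mh))$.

The result is
$$y(k+n)=y(k)-h\nabla^2f(\psi(mh))\,y(k)-h(\nabla f_l-\nabla f_l')(\psi(mh))+O(C_Th^2).$$
This is Euler's scheme, with local error $O(C_Th^2)$, for a linear equation with Lipschitz coefficients. At $t=\beta k_0\in[T,T+1]$, it therefore gives
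$$y(k_0)=-\int_0^tG(t,s)(\nabla f_l-\nabla f_l')(\psi(s))\,ds+O(C_Th).$$
Apply $\Pi$ and use (7). ∎

Fix $0<\kappa\le\min\{\mu/8,1/(2T)\}$, and take an orthonormal eigenbasis of $P$ on $\mathbf 1^\perp$. Call an eigenvector $v$ *slow* if its eigenvalue satisfies $\lambda\ge1-\kappa\beta$. In that case
$$\lambda^{-k}\le e^{2\kappa\beta k}\le\gamma_k^{-1/2}.$$
Since $P\succeq(2p-1)I$ and $\kappa\beta\le p$, every other eigenvector has $|\lambda|\le1-\kappa\beta$.

For any family of vectors, write $\hat x_v=\sum_iv_ix_i$. Put $q_i(k)=\Pi\nabla f_i(\phi_i(k))$, so that $\|q_i(k)\|\le C\gamma_k$ on $\mathcal E$. By (1) and the common start,
$$\Pi\hat\phi_v(k)=-\beta\sum_{u<k}\lambda^{k-u}\hat q_v(u).\tag{10}$$
For slow $v$, define on $\mathcal E$
$$Y_v=-\beta\sum_{u\ge0}\lambda^{-u}\hat q_v(u)=\lim_{k\to\infty}\lambda^{-k}\Pi\hat\phi_v(k),\qquad R_v=Y_v-\hat\chi_v.$$
Set $R_v=0$ off $\mathcal E$. Then $\|R_v\|\le C\sqrt N$ always.

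**Lemma 6 (Slow Modes).** *For every slow $v$,*
$$\big(\mathbb E\|R_v-\mathbb ER_v\|^2\big)^{1/2}\le\varepsilon:=C\big(e^{-\mu T/4}+\sqrt{\kappa T}+N^{-4}\big)+C_Th.$$

*Proof.* Resample worker $l$, and suppose that both samples lie in $\mathcal E$. By (8), the difference $R_v-R_v'$ is the sum of four terms:
$$\begin{aligned}
\mathrm I_l&=-\beta\sum_{k\ge k_0}\lambda^{-k}\,\Pi\Big[\sum_jv_jA_j(k)\Delta_j(k)+v_l\,g(k)\Big],\\
\mathrm{II}_l&=\lambda^{-k_0}\,\Pi\sum_i(v_i-v_l)\Delta_i(k_0),\\
\mathrm{III}_l&=(\lambda^{-k_0}-1)\,v_l\,\Pi y(k_0),\\
\mathrm{IV}_l&=v_l\big[\Pi y(k_0)-(\chi_l-\chi_l')\big].
\end{aligned}$$
We bound each term by a nonrandom number, and then take the $\ell^2$ norm of these bounds over $l$.

By (9) and Lemma 5,
$$\|\mathrm I_l\|\le C\beta\sum_{k\ge k_0}\gamma_k^{1/2}\big[(Q(k)|v|)_l+|v_l|\big],$$
where $|v|$ is taken entrywise. Since $\|Q(k)\|\le C$, the $\ell^2$ norm is at most $Ce^{-\mu T/4}$.

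By Lemma 5 and Cauchy–Schwarz, $\|\mathrm{II}_l\|^2\le C\sum_iQ_{il}(k_0)(v_i-v_l)^2$. For $u\le k_0$,
$$\sum_{i,l}P^u_{il}(v_i-v_l)^2=2(1-\lambda^u)\le4\kappa T.$$
So the $\ell^2$ norm is at most $C\sqrt{\kappa T}$.

The third term contributes at most $C\kappa T$. By Lemma 5, the fourth contributes at most $C_Th+Ce^{-\mu T/2}$.

For each $l$, the probability that either sample misses $\mathcal E$ is at most $2N^{-10}$, and then $\|R_v-R_v'\|^2\le CN$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1), applied to each coordinate, states that
$$\mathbb E\|R_v-\mathbb ER_v\|^2\le\tfrac12\sum_l\mathbb E\|R_v-R_v'\|^2.$$
Inserting the bounds above proves the lemma. ∎

**Completing the proof.** Define $b$ by $\hat b_v=\mathbb ER_v$ on the slow modes, and by zero on all other modes. If $P$ is transitive, then $\mathcal E$ and the law of the sample are invariant under its symmetries. So $\mathbb E[q_i(k)\mathbf 1_{\mathcal E}]$ and $\mathbb E[\chi_i\mathbf 1_{\mathcal E}]$ do not depend on $i$. Since $v\perp\mathbf 1$, this gives $b=0$.

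By Parseval's identity, the quantity inside the expectation in (3) is
$$\frac1N\sum_v\big\|\hat\phi_v(k)-\lambda^k(\hat\chi_v+\hat b_v)\big\|^2.$$
We bound the pieces of this difference in the norm $(\frac1N\sum_v\|\cdot\|^2)^{1/2}$. On $\mathcal E$, the norms of $\hat q(u)$ and $\hat\chi$ are at most $C\gamma_u$ and $C$.

- The component in $S^\perp$ has norm at most $C\gamma_k$, by Lemma 4.
- On the modes that are not slow, (10) bounds the component in $S$ by
$$C\beta\sum_{u<k}e^{-\kappa\beta(k-u)}\gamma_u+Ce^{-\kappa\beta k}\le Ce^{-\kappa\beta k}.$$
- On the slow modes, $\Pi\hat\phi_v(k)-\lambda^kY_v$ has norm at most
$$C\beta\sum_{u\ge k}e^{2\kappa\beta(u-k)}\gamma_u\le C\gamma_k.$$
- What remains is $\lambda^k(R_v-\mathbb ER_v)$ on the slow modes. By Lemma 6, its conditional mean square norm is at most $2\varepsilon^2\rho(k)$.

Choose $T$ large, then $h_0$ and $\kappa$ small, and finally $c_\eta\le\min\{\kappa,c_{T,h_0}\}$ small, so that $\sqrt2\,\varepsilon\le\eta$. This proves (3).

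Finally, $\mathbb E\|\hat\chi_v+\hat b_v\|^2=V+\|\hat b_v\|^2$, and $\|\hat\chi_v+\hat b_v\|^2\le CN$. So the conditional mean given $\mathcal E$ is at least $V-CN^{-9}\ge V-\eta^2$. Inequality (4) follows from (3) and the triangle inequality. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 1

**Corollary 1.** The consensus error of plain gossip started from the $\chi_j$ is
$$\mathcal C^\chi=\frac1N\sum_{j,l}(P^{2k}-J)_{jl}\langle\chi_j,\chi_l\rangle.$$
Its mean is $V\rho(k)$. The $\chi_j$ are independent, centered and bounded, so its variance is at most
$$CN^{-2}\|P^{2k}-J\|_F^2\le C\rho(k)/N=o(\rho(k)^2).$$
Hence $\mathcal C^\chi/\rho(k)\to V$ in probability.

For each fixed $\eta$, we have $e^{-c_\eta\beta k}=o(N^{-1/2})=o(\sqrt{\rho(k)})$. By (3) and Markov's inequality, $|\sqrt{\mathcal C(k)}-\sqrt{\mathcal C^\chi}|\le\sqrt{\eta\rho(k)}$ with probability at least $1-\eta-o(1)$. Now let $\eta\to0$.

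On the ring, $\rho(k)+1/N$ is a Riemann sum for
$$\frac1{2\pi}\int_{-\pi}^\pi\Big(\frac{1+2\cos x}3\Big)^{2k}dx.$$
The integrand's total variation is bounded uniformly in $k$, so the error is $O(1/N)$. By Laplace's method, the integral is asymptotic to $\sqrt{3/(8\pi k)}$. ∎

**Proposition 1.** The $\tau$ head steps shrink the distance to the minimizer by a factor $\zeta\le e^{-c\tau}$. If $\zeta\le1/3$, the heads stay bounded, and each representation gradient has error at most $C\zeta$.

Let $\delta_k$ be the largest distance to the iterates of (1). While $\delta_k<\min\{r/4,1/K\}$, inequality (6) and Lemmas 3 and 4 give
$$\delta_{k+1}\le(1+C\beta\gamma_k+\beta L\delta_k)\,\delta_k+C\beta\zeta.$$
Over $K$ rounds, the product of the prefactors is at most $C$. So $\delta_k\le CK\zeta$, and taking $\zeta\le c\epsilon/K^2$ closes the induction. ∎

## Appendix E: Proof of Theorem 3

Let $\mathcal H(\phi)=\{(\dot B,\dot W):B^\top\dot B=0\}$, a space of dimension $D-z^2$. The symmetry gives $\nabla f_i(\phi)\in\mathcal H(\phi)$. Since rank is lower semicontinuous, the range of $\mathbb E[\nabla f_i\nabla f_i^\top]$ equals $\mathcal H$ throughout a neighborhood $O$ of $\phi(0)$.

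Shrink $O$ so that all flows started in it lie within $r_1$ of $\phi^*$ at time $T_0$. By (5), they then travel a further distance of at most $2Lr_1/\mu$. So they stay in $\mathcal B$ and converge to points of $\phi^*+S$. Assumptions 4 and 5 hold for them with $\mu/2$ in place of $\mu$, and (7) holds uniformly on $O$.

It follows that $V$ is continuous on $O$. It also follows that the map $\Psi$, which sends an initialization to $\lim_t\Pi\psi(t)$, is $C^1$ with derivative $d\Psi=G_\infty(0)$. This derivative has rank $z^2$. Indeed, $G_\infty(0)=G_\infty(s)G(s,0)$, where $G(s,0)$ is invertible and $G_\infty(s)\to\Pi$.

Suppose that $V=0$ on a nonempty open set $O'\subset O$, and start the flow at $\phi\in O'$. Starting from $\psi(t)$ instead changes the lower limit in (2) to $t$. So, almost surely, that integral vanishes for all small rational $t\ge0$. Differentiating at $t=0$ gives $d\Psi\,(\nabla f_j-\nabla f)=0$ at $\phi$, almost surely. Also $d\Psi\,\nabla f=0$, because $\Psi$ is constant along the flow. Thus $\mathcal H\subset\ker d\Psi$ on $O'$, and comparing dimensions gives equality.

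Fix a point of $O'$ and a unit vector $u$ orthogonal to the columns of $B$ at that point. Let $\mathbf e_1,\mathbf e_2$ be standard basis vectors of $\mathbb R^z$. Consider the smooth vector fields
$$Z_a=\big(I-B(B^\top B)^{-1}B^\top\big)u\,\mathbf e_a^\top,\qquad a=1,2,$$
which move only $B$ and lie in $\mathcal H$. The map $\Psi$ is constant along both of their flows. Differentiating along the commutator of the flows gives $[Z_1,Z_2]\in\ker d\Psi=\mathcal H$.

On the other hand, differentiating the identities $B^\top Z_a=0$ shows that, at the chosen point,
$$B^\top[Z_1,Z_2]=Z_2^\top Z_1-Z_1^\top Z_2=\mathbf e_2\mathbf e_1^\top-\mathbf e_1\mathbf e_2^\top\ne0.$$
This is a contradiction. So the open set $\{V>0\}$ is dense in $O$. ∎

## Appendix F: Proofs for the Examples

**Proposition 2.** The losses are smooth wherever $B$ has full rank, and $B^\top\nabla f_j=0$. So the gradient flow of $f+\delta(f_j-f)$ preserves $B^\top B=I$. Put $A=B^{*\top}B$ and $Z=\theta_j^*\theta_j^{*\top}-I$. This flow gives
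$$\dot A=(I-AA^\top)(I+\delta Z)A.$$

By rotation invariance, we may assume that $A(0)=\operatorname{diag}(a_r(0))$. For $\delta=0$, the matrix $A$ stays diagonal and $a_r\to1$, so $B\to B^*$. The space $S$ consists of the matrices whose columns lie in the range of $B^*$. For $E\in S^\perp$, we have $f(B^*+E)=\frac12\|E\|_F^2+O(\|E\|_F^3)$. Assumptions 3–5 follow, with $\mu=1$.

Let $X=\partial_\delta A$ at $\delta=0$. By (2), $\chi_j=B^*X(\infty)$. Differentiating $B^\top B=I$ in $\delta$ and letting $t\to\infty$ shows that $X(\infty)$ is skew-symmetric. The variational equation is
$$\dot X_{rs}=(1-a_r^2)a_sZ_{rs}+(1-a_r^2-a_s^2)X_{rs}-a_ra_sX_{sr}.$$
Since $\frac d{dt}(a_r+a_s)=(a_r+a_s)(1-a_r^2+a_ra_s-a_s^2)$, we obtain
$$\frac d{dt}\,\frac{X_{rs}-X_{sr}}{a_r+a_s}=Z_{rs}\,\frac{(a_s-a_r)(1+a_ra_s)}{a_r+a_s}.$$
The ratio on the left starts at zero and tends to $X_{rs}(\infty)$. For $r\ne s$ we have $\mathbb EZ_{rs}^2=z/(z+2)$, which gives the formula for $V$.

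Finally, $w=(a_s-a_r)/(a_s+a_r)$ satisfies $\dot w=-2a_ra_sw$. So $w$ keeps its sign and tends to zero. Since $1+a_ra_s\ge2a_ra_s$, the integral has absolute value at least $|w(0)|$. ∎

**Proposition 3.** At a regular point, the functions $\tanh(W_cx)$ and $x_a\tanh'(W_cx)$ are linearly independent, where the $W_c$ are the rows of $W$ (compare Fukumizu 1996). To see this, restrict a linear relation to a generic line through the origin, on which the slopes are nonzero and distinct in absolute value. The complex poles nearest the origin belong to a single unit. Its double and simple poles force its coefficients to vanish on that line. Repeat with the remaining units, and then vary the line.

For a direction $w=(\dot B,\dot W)$, let $g_{w,\theta}(x)$ be the derivative of the predictor along $w$. Linear independence gives the following fact.

(∗) *If $g_{w,\theta}$ lies in the span of the $z$ features for almost every $\theta$, then $w=(BA,0)$ for some $A$.*

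Indeed, the hypothesis forces $(B\theta)_c\dot W_c=0$ for every $c$, and $\dot B\theta\in\operatorname{range}B$.

Near the teacher, the features' Gram matrices are uniformly positive definite, so Assumption 3 holds. At the teacher, $w^\top\nabla^2f_i\,w$ is the squared distance from $g_{w,\theta_i^*}$ to the span of the features, in worker $i$'s $L^2$ norm. By (∗), the kernel of $\nabla^2f$ is therefore exactly $S=\{(B^*A,0)\}$. This gives Assumption 5. As in Appendix E, Assumptions 4 and 5 then hold for all nearby initializations.

It remains to check the rank condition at a nearby point $\phi$ outside the solution plane. Suppose $\langle w,\nabla f_i(\phi)\rangle=0$ almost surely. By continuity and full support, this holds for every admissible density and true head.

Take the uniform density, and let $\theta$ be the fitted head and $R(x)$ the residual. Both are linear in the true head, and the map to $\theta$ is invertible near the teacher. Since $f(\phi)>0$, the residual is not identically zero for almost every true head.

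Perturb the density by a small continuous function that is orthogonal to $1$ and to the products of $R$ with the features. This leaves $\theta$ and $R$ unchanged, so the perturbation must also be orthogonal to $Rg_{w,\theta}$. Hence $Rg_{w,\theta}$ is a linear combination of $1$ and those products. Evaluating at $x=0$ removes the constant term. Dividing by the nonzero analytic function $R$ shows that $g_{w,\theta}$ lies in the span of the features.

By (∗), $w=(BA,0)$. The rank is therefore $D-z^2$, and Theorem 3 applies at every such point. ∎
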